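# Order versus Memory: Conditional Lower Bounds for Ranking 0–1 Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical algorithms for listing solutions in order of cost have polynomial delay, but their memory grows with the length of the list. We show that, unless FewP ⊆ E/poly, no deterministic algorithm has both polynomial delay and polynomial memory, even for the facets of the octahedron met by a half line. The same conditional bound holds for ranking paths, spanning trees, assignments and models of Horn formulas, and for listing maximal independent sets lexicographically. In contrast, whenever Lawler's ranking procedure runs with polynomial delay, allowing the $j$th output to be $\varepsilon j$ places out of order makes the memory polynomial too. For matroids given by an oracle we determine the trade-off between delay, memory and disorder unconditionally, up to polylogarithmic factors.

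## 1 Introduction

Listing the solutions of a combinatorial problem from best to worst is one of the basic tools of integer programming. Murty [19] showed how to do it for assignments, Lawler [17] for any 0–1 problem that stays tractable when variables are fixed, and Balas [4] for the facets of the octahedron met by a half line. The last problem is the core of the OCTANE heuristic of Balas, Ceria, Dawande, Margot and Pataki [5]. Similar methods list maximal independent sets lexicographically [15] and the models of a Horn formula by weight [11]; see [14, 21] for surveys. All these algorithms take polynomial time between consecutive outputs, and all keep a pool of candidates that can become exponentially large. When order does not matter, reverse search [3] dispenses with the pool. OCTANE uses reverse search and still keeps a pool, because it must deliver the facets in order.

It is natural to ask whether this memory is needed. Schroeppel and Shamir [20] sort the $2^n$ subset sums of $n$ numbers in memory about $2^{n/2}$, which is still exponential. Capelli and Strozecki [9] make the delay of an enumeration regular in polynomial memory, but their method changes the order. On the negative side, it is often NP-hard to find the successor of a given solution [15]. This excludes only algorithms that remember nothing but their last output. An algorithm that has run for exponentially many steps may have collected a short summary that is very hard to compute. To our knowledge, no superpolynomial lower bound on the memory of polynomial-delay algorithms, conditional or otherwise, was known for the problems above.

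In this paper we prove such a bound. We show that a ranking algorithm for the octahedron with polynomial delay and memory would compress the solution set of *every* Boolean circuit to a string of polynomial length, from which the solutions could be recovered in polynomial time each. This would imply FewP ⊆ E/poly. It would also give circuits of size about $2^{\ell/2}$ for all FewP languages on $\ell$-bit inputs, and would rule out keyless multi-collision resistant hash functions. If any one of these consequences is false, the pool cannot be replaced by polynomial memory in any of the algorithms above. We then show that the obstacle disappears when a small relative error in the order is allowed.

The lower bounds for explicit problems concern deterministic algorithms and worst-case delay, and their hypotheses are stronger and less studied than P ≠ NP. Some hypothesis is unavoidable, since successors are easy to compute if P = NP.

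Section 2 gives the definitions and the main theorems, and Section 3 proves them. Section 4 treats problems without large numbers. Section 5 contains the algorithm for nearly sorted output and a matching unconditional bound in the oracle model. In Section 6 we show that FewP ⊄ E/poly holds relative to a random oracle, and that a black-box proof cannot replace this hypothesis by NP ⊄ P/poly.

## 2 Basic problem

A *ranking problem* assigns to each instance $I$, of length $N$, a set $X(I)$ of binary strings of length at most $N$, each with a value. A *ranking* lists $X(I)$ by nondecreasing value.

Our principal example comes from [4, 5]. Let

$$K^*=\{x\in\mathbb R^n:\ \delta x\le n/2\ \text{ for all }\delta\in\{\pm1\}^n\},$$

and let $\bar x\in\operatorname{int}K^*$ and $a$ be rational vectors. Put $P(\delta)=n/2-\delta\bar x>0$ and $Q(\delta)=\delta a$. A facet $\delta$ is *reachable* if $Q(\delta)>0$. The half line $\{\bar x+\lambda a:\lambda\ge0\}$ then meets its hyperplane at $\lambda=\Lambda(\delta):=P(\delta)/Q(\delta)$. *Facet ranking* asks for the reachable facets by nondecreasing $\Lambda$.

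For a 0–1 vector $y$, let $[y]$ be the integer whose binary digits are the entries of $y$. Write $[\delta]$ for $[(e-\delta)/2]$, where $e$ is the all-ones vector. After a common scaling, $P$ and $Q$ take integer values bounded in absolute value by an integer $D=2^{O(N)}$. Distinct values of $\Lambda$ differ by at least $D^{-2}$, so sorting by the distinct integer *keys*

$$\kappa(\delta)=2^n\lfloor D^2\Lambda(\delta)\rfloor+[\delta] \tag{2.1}$$

gives a ranking.

**Example 2.1** Let $\bar x=0$ and $a=(158,24,20,98,-15)$. The reachable facets are $\delta=(1,e-2y)$ with $y\in\{0,1\}^4$. They are met in the order of the sums $24y_1+20y_2+98y_3-15y_4$, namely

$$-15,\ 0,\ 5,\ 9,\ 20,\ 24,\ 29,\ 44,\ 83,\ \mathbf{98},\ \mathbf{103},\ \mathbf{107},\ 118,\ 122,\ 127,\ 142.$$

We return to the three marked sums in Section 3. □

Unless stated otherwise, an algorithm is a deterministic random access machine with read-only input and write-only output that prints each element of $X(I)$ once. We use three measures.

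- The *delay* $d\geq 1$ bounds the number of steps between consecutive outputs.
- The *memory* $s$ bounds the number of bits in a configuration, from the first output on.
- The *displacement* is at most $\Delta$ if, for some ranking, the position of each element in the output differs by at most $\Delta$ from its position in that ranking.

Displacement is zero unless it is mentioned. Except in Theorem 4.3, our lower bounds allow unlimited time and memory before the first output. They use only one property of the machine: a Turing machine can simulate one step in time polynomial in $s+N$.

A *verifier* for a language $L$ is a sequence of circuits $V_\ell$ such that $u\in\{0,1\}^\ell$ lies in $L$ exactly when $V_\ell(u,w)=1$ for some *witness* $w$. The class FewP [2] consists of the languages with a polynomial-time constructible verifier for which each $u$ has at most polynomially many witnesses. The class E/poly consists of the languages decidable in time $2^{O(\ell)}$ with polynomially many bits of advice depending only on $\ell$. Witnesses may have length $\ell^{10}$, say, so exhaustive search does not place FewP in E/poly.

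**Theorem 2.2** *Suppose that facet ranking can be done with polynomial delay and polynomial memory. Then all of the following hold.*

*(1) FewP ⊆ E/poly.*

*(2) Every language in FewP has circuits of size $2^{\ell/2}\ell^{O(1)}$.*

*(3) For every polynomial-time function $h$ mapping $2\ell$ bits to $\ell$ bits, there is advice of length $\ell^{O(1)}$ from which, for any $t\le2^\ell$, one can print $t$ distinct strings with a common image in time $t\,\ell^{O(1)}$.*

Statement (3) contradicts the keyless multi-collision resistance assumption of Bitansky, Kalai and Paneth [6]. In its polynomial form, that assumption bounds the number of colliding strings an efficient adversary can find by a fixed polynomial in the length of its advice. The incompressible problems of Bitansky and Lin [7] express the same idea.

The next theorem gives quantitative bounds.

**Theorem 2.3** *(1) If FewP ⊄ E/poly, there is $\gamma>0$ such that no facet ranking algorithm with polynomial memory has delay and displacement $O(2^{N^\gamma})$.*

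*(2) Suppose that, for some $\varepsilon>0$, some language has a verifier of size $O(\ell)$ with $2^{o(\ell)}$ witnesses per string, but has no circuits of size $O(2^{(1/2+\varepsilon)\ell})$. Then there is $\gamma>0$ such that no facet ranking algorithm has delay, memory and displacement all bounded by $2^{\gamma n}N^{O(1)}$.*

Both theorems remain true if the algorithm need only handle half lines that start at $\bar x=0$ and meet no two facets at the same point.

## 3 Ranking the facets of the octahedron

### 3.1 Embedding a circuit

We first make the solutions of a circuit appear consecutively in a ranking. Circuits consist of two-input NAND gates. We write $|C|$ for the number of inputs and gates of $C$, and $\operatorname{Sol}(C)$ for the set of inputs it accepts.

**Definition 3.1** *A* block *of an instance is the set of elements whose values lie in a given interval. A ranking problem* embeds circuits *if from any circuit $C$ one can construct, in polynomial time, an instance $I_C$ with a block $B_C$ such that*

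*(1) membership of an element of $X(I_C)$ in $B_C$ can be tested in polynomial time;*

*(2) a bijection from $B_C$ to $\operatorname{Sol}(C)$ can be evaluated in polynomial time.*

The following construction is a version of the standard reduction to the knapsack equation [16].

**Lemma 3.2** *Facet ranking embeds circuits, with $\bar x=0$, $n=O(|C|)$ and no ties. The block lists $\operatorname{Sol}(C)$ in lexicographic order.*

**Proof** Introduce a 0–1 variable for every input and gate. For a gate $z$ with arguments $z'$ and $z''$, introduce one more 0–1 variable $t_z$ and the equation

$$z'+z''+2z-t_z=2.$$

When $z'+z''$ is $0$, $1$ or $2$, the unique solution $(z,t_z)$ is $(1,0)$, $(1,1)$ or $(0,0)$, respectively. Hence $z$ is the NAND of its arguments. Add an equation setting the output to 1. We obtain a system

$$A_iy=b_i\quad(i=1,\dots,q),\qquad y\in\{0,1\}^\nu, \tag{3.1}$$

with $\nu\le2|C|$. Number the input variables first. Projection onto them is a bijection from the solutions of (3.1) to $\operatorname{Sol}(C)$, and it preserves lexicographic order.

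Let $g=\sum_i4^{i-1}A_i$ and $\beta=\sum_i4^{i-1}b_i$. For every 0–1 vector $y$ we have $|A_iy-b_i|\le3$. If $gy=\beta$, the first nonzero residual would have to be divisible by 4, so all residuals vanish. Thus (3.1) is equivalent to $gy=\beta$. Define

$$a_j=2^\nu g_j+2^{\nu-j}\quad(j=1,\dots,\nu),\qquad S(y)=\sum_{j=1}^\nu a_jy_j=2^\nu gy+[y]. \tag{3.2}$$

The sums $S(y)$ are distinct. Those in the interval $[2^\nu\beta,\,2^\nu(\beta+1))$ belong exactly to the solutions of (3.1), in lexicographic order.

Finally, add a coordinate with $a_0=1+\sum_{j\ge1}|a_j|$, so that $n=\nu+1$, and take $\bar x=0$. The reachable facets are the vectors $\delta=(1,e-2y)$, and

$$\Lambda(\delta)=\frac{n/2}{\sum_{j=0}^\nu a_j-2S(y)}$$

is strictly increasing in $S(y)$. □

**Example 2.1 continued** For a single NAND gate we get $g=(1,1,6,-1)$ and $\beta=6$, which give the direction $a$ of the example. The interval is $[96,112)$. The three marked sums correspond to the accepted inputs $00$, $01$ and $10$. □

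### 3.2 Restarting from a stored configuration

An algorithm may need exponential time to reach the block. Its configuration on arrival, however, is short, and we can supply it as advice. Cutting a computation in this way is familiar from the time–space bounds of Borodin and Cook [8].

**Lemma 3.3** *Let $\mathcal A$ be an algorithm for a problem that embeds circuits. There is a Turing machine $G$ with the following property. If $\mathcal A$ has delay $d$, memory $s$ and displacement $\Delta$ on $I_C$, then there is a string $\sigma$ of length $O(s)+|C|^{O(1)}$ on which $G$ prints $\operatorname{Sol}(C)$ without repetition and stops. It uses space $(s+|C|)^{O(1)}$, and prints its first $t$ strings within time*

$$(t+\Delta)\,d\,(s+|C|)^{O(1)}.$$

*The exponents do not depend on $\mathcal A$.*

**Proof** Let $M=|\operatorname{Sol}(C)|$; the case $M=0$ is trivial. In the ranking that certifies the displacement bound, $B_C$ occupies consecutive positions $p+1,\dots,p+M$. Put $j=\max\{1,p+1-\Delta\}$. Let $\sigma$ consist of $C$, $M$, the $j$th output of $\mathcal A$, and the configuration just after that output.

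The machine $G$ constructs $I_C$ and resumes the computation. It tests each output for membership in $B_C$, starting with the stored one, and prints the corresponding solution when the test succeeds. It stops after $M$ successes. The elements of ranks $p+1,\dots,p+t$ all occur among the outputs numbered $j,\dots,p+t+\Delta$. Hence at most $(t+2\Delta)d$ simulated steps produce $t$ solutions. □

**Theorem 3.4** *Theorem 2.2 and Theorem 2.3(1) hold for every ranking problem that embeds circuits.*

**Proof** Let $L\in\text{FewP}$ have a verifier $V_\ell$ with at most $f=f(\ell)\geq 1$ witnesses per string. We apply Lemma 3.3 in three ways.

First, take $C=V_\ell$, which has at most $2^\ell f$ solutions. For large $\ell$, the length of $I_C$ is at most $\ell^c$, where $c$ does not depend on the algorithm. Suppose the memory is polynomial and the delay and displacement are $O(2^{N^{1/c}})$. Then $\sigma$ has polynomial length, and $G$ prints all accepted pairs $(u,w)$ in time $2^{O(\ell)}$. We decide whether $u\in L$ by looking for $u$ in this list, so $L\in\text{E/poly}$. This proves Theorem 2.2(1). Choosing $L\notin\text{E/poly}$ and $\gamma=1/c$ proves Theorem 2.3(1).

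Second, for each string $v$ of length $\lfloor\ell/2\rfloor$, let $C_v$ accept $(u,w)$ if $u$ begins with $v$ and $V_\ell(u,w)=1$. It has size $O(|V_\ell|)$ and at most $2^{\lceil\ell/2\rceil}f$ solutions. Let $\sigma_v$ be the string given by the lemma. A circuit for $L$ selects $\sigma_v$ from a table using the first half of its input, runs $G$ on it, and compares the printed strings with the input. A Turing machine can be simulated by a circuit of size proportional to the product of its time and space. The table and the simulation therefore have total size

$$2^{\ell/2}\,f\,d\,(\Delta+1)\,(s+|V_\ell|)^{O(1)}, \tag{3.3}$$

where $d$, $s$ and $\Delta$ are the maxima over all $v$. This proves Theorem 2.2(2).

Third, some value $v$ of $h$ has at least $2^\ell$ preimages. Taking for $C$ a circuit that tests $h(w)=v$ proves Theorem 2.2(3). □

**Proof of Theorems 2.2 and 2.3** By Lemma 3.2 and Theorem 3.4, only Theorem 2.3(2) remains. The derivation of (3.3) applies to any verifier. If $|V_\ell|=O(\ell)$, the instances used have $n=O(\ell)$ and $N=\ell^{O(1)}$. If also $f=2^{o(\ell)}$ and $d,s,\Delta\le2^{\gamma n}N^{O(1)}$, then (3.3) is at most $2^{\ell/2+c\gamma\ell+o(\ell)}$, with $c$ independent of the algorithm. This is a contradiction when $c\gamma<\varepsilon$. □

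**Corollary 3.5** *Unless FewP ⊆ E/poly, none of the following can be ranked by linear cost with polynomial delay and polynomial memory: the subsets of a finite set; the paths between two nodes of an acyclic digraph; the spanning trees of a graph; the perfect matchings of a bipartite graph; the vertices of a simple polytope given by inequalities. Costs are written in binary and parallel edges are allowed.*

**Proof** Each problem has an instance whose costs are the sums $S(y)$ of (3.2), so each embeds circuits. For paths and trees, take a path of $\nu$ doubled edges, the $j$th pair having costs $0$ and $a_j$. For matchings, take $\nu$ disjoint 4-cycles, with cost $a_j$ on one edge of the $j$th cycle and cost 0 elsewhere. For polytopes, take the cube. □

**Remark 3.6** We restrict the number of witnesses because $G$ cannot skip over the witnesses of one string. For an algorithm that prints each *distinct value* of $\Lambda$ once, in increasing order, polynomial delay and memory would give NP ⊆ E/poly. To see this, keep the term $2^{\nu-j}$ in (3.2) only for the variables of $u$. The values in the block then correspond one-to-one to the strings of length $\ell$ in $L$. □

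### 3.3 The octahedron is universal

Facet ranking looks much easier than ranking the feasible points of a 0–1 program. Once preprocessing is free and memory is limited, the difference disappears. A *generator* for a list $z^1,\dots,z^M$ is a circuit $F$, together with a string $\sigma^0$, such that the iteration $F(\sigma^{j-1})=(z^j,\sigma^j)$ produces the list. An algorithm with polynomial delay and memory yields generators of polynomial size.

**Theorem 3.7** *The following are equivalent, sizes being polynomial in the length of the instance.*

*(1) Every instance of facet ranking has a ranking with a generator of polynomial size.*

*(2) Every 0–1 linear program has a ranking of its feasible points by cost with a generator of polynomial size.*

*(3) For every circuit $C$, the lexicographic list of $\operatorname{Sol}(C)$ has a generator of polynomial size.*

**Proof** For (1) ⇒ (3), start the generator for $I_C$ at the beginning of its block and apply the bijection of Lemma 3.2. For (2) ⇒ (3), use the constraints (3.1) with objective $[y]$. For (3) ⇒ (1), use a circuit accepting exactly the pairs $(\kappa(\delta),\delta)$ with $\delta$ reachable, where keys are written with a fixed number of digits. For (3) ⇒ (2), do the same with the pairs $(cx,x)$ for feasible $x$, after scaling and shifting the objective values to nonnegative integers. □

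## 4 Canonical inequalities and unit weights

The numbers in (3.2) are large. With polynomially bounded integer weights, the vertices of the cube can be ranked with polynomial delay and memory: take each weight in turn and backtrack, testing extendability by dynamic programming. The same holds for the truncated cubes of [5], which are defined by inequalities with coefficients $0,\pm1$ and disjoint supports. When supports may overlap, unit weights are already enough for the lower bound.

**Theorem 4.1** *Each of the following problems embeds circuits. Hence, unless FewP ⊆ E/poly, none can be solved with polynomial delay and polynomial memory.*

*(1) List the independent sets of a graph by nondecreasing size.*

*(2) List the 0–1 solutions of a system of inequalities $x_i\le x_j$ by nondecreasing number of ones.*

*(3) List the maximal independent sets of a graph in lexicographic order.*

**Proof** We apply standard NP-hardness gadgets to (3.1), in which every equation has at most four variables.

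(1) For each variable $y_j$, create a group of two vertices $(j,0)$ and $(j,1)$, representing its values. For each equation, create a group with one vertex for every assignment of its variables that satisfies it. Join two vertices if they give different values to some variable. The $r=\nu+q$ groups are nonempty cliques. The independent sets of size $r$ choose one vertex from each group consistently, so they correspond one-to-one to the solutions of (3.1). They form a block.

(2) Let $V$ be the vertex set of this graph and put $K=\binom{|V|}2+1$. Represent each vertex by $K$ variables, forced to be equal by a cycle of inequalities. For each nonadjacent pair, add a variable bounded above by a representative of each of its two vertices. A solution selects a set $U$ of vertices and a set $Z$ of nonadjacent pairs inside $U$, and has $K|U|+|Z|$ ones. This number equals $Kr+\binom r2$ exactly when $U$ is an independent set of size $r$ and $Z$ contains all its pairs.

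(3) We use a construction of the kind in [15]. Join $(j,0)$ to $(j,1)$ for each $j$. For each equation, and each assignment $\alpha$ of its variables that *violates* it, add a vertex $c_\alpha$ adjacent to $(j,1-\alpha_j)$ for all variables $y_j$ of that equation. Number the vertices $c_\alpha$ first. The maximal independent sets avoiding all of them form a block. Such a set contains exactly one of $(j,0)$ and $(j,1)$ for each $j$, and so describes a 0–1 vector. A set of this form is maximal exactly when it contains a neighbor of every $c_\alpha$, that is, when the vector satisfies (3.1). □

Part (3) is the problem that Johnson, Yannakakis and Papadimitriou [15] solve with polynomial delay and exponential memory. Parts (1) and (2) lead to a complete classification of Boolean constraints.

Fix a finite set $\Gamma$ of Boolean relations. A *$\Gamma$-formula* is a conjunction of relations from $\Gamma$ applied to variables, which may repeat. We call $\Gamma$ *Horn* if its relations are closed under componentwise minimum. We call it *width-2 affine* if they are defined by conditions $x=0$, $x=1$, $x=y$ and $x\ne y$. We use the following result.

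**Theorem 4.2** (Creignou, Olive and Schmidt [11]) *The models of a $\Gamma$-formula can be listed by nondecreasing number of ones, with polynomial preprocessing and delay, if $\Gamma$ is Horn or width-2 affine. Otherwise this is impossible unless P = NP.*

**Theorem 4.3** *Assume FewP ⊄ E/poly. The listing in Theorem 4.2 can be done with polynomial preprocessing, delay and memory if and only if $\Gamma$ is width-2 affine.*

**Proof** In the width-2 affine case, treated in [11], the variables split into independent components with at most two assignments each, and backtracking with dynamic programming applies. Our hypothesis implies P ≠ NP. By Theorem 4.2, it remains to consider a Horn $\Gamma$ containing a relation $R$ that is not width-2 affine.

Regard tuples as sets of coordinates. Let $U$ be the least member of $R$, let $E$ be the set of the other coordinates, and put $\mathcal R=\{S\setminus U:S\in R\}$. This family contains $\emptyset$ and is closed under intersection. It is not closed under both difference and union, for then it would consist of all unions of some disjoint sets, and $R$ would be defined by constants and equalities. In every constraint below we place a variable $z_1$ on $U$. If $U$ is nonempty, this forces $z_1=1$.

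*Case 1: $E\in\mathcal R$.* Some $S\in\mathcal R$ has $E\setminus S\notin\mathcal R$, since closure under complement would give closure under difference and union. Placing $x$ on $S$ and $y$ on $E\setminus S$ expresses $y\le x$.

*Case 2: $E\notin\mathcal R$.* Placing a variable $z_0$ on all of $E$ forces $z_0=0$. If there are $S\subset T$ in $\mathcal R$ with $T\setminus S\notin\mathcal R$, place $x$ on $S$, $y$ on $T\setminus S$ and $z_0$ on the rest of $E$. This expresses $y\le x$. Otherwise $\mathcal R$ is closed under difference, so it contains disjoint sets $S$ and $T$ with $S\cup T\notin\mathcal R$. Placing $x$ on $S$, $y$ on $T$ and $z_0$ on the rest expresses $x+y\le1$.

The forced variables shift all weights by the same constant. Thus the problem contains problem (1) or (2) of Theorem 4.1. □

## 5 Relaxing the order

### 5.1 A nearly sorted enumeration

Let $X\subseteq\{0,1\}^n$ be nonempty, with distinct nonnegative integer keys $\kappa(x)$ computable in polynomial time. We assume the condition under which Lawler's procedure [17] has polynomial delay.

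**(L)** Given an integer $t$ and a face of the cube, one can decide in polynomial time whether the face contains some $x\in X$ with $\kappa(x)<t$.

For an integral linear objective we may use the key $2^ncx+[x]$, shifted by a constant. Then (L) holds whenever linear optimization over $X$ takes polynomial time on every face.

Condition (L) also holds for the keys (2.1). Write $t=2^n\theta+\rho\geq 0$ with $0\le\rho<2^n$. Since $P>0$, a facet is reachable and has key less than $t$ exactly when

$$D^2P(\delta)<\theta Q(\delta),\qquad\text{or}\qquad D^2P(\delta)<(\theta+1)Q(\delta)\ \text{ and }\ [\delta]<\rho.$$

The condition $[\delta]<\rho$ describes a union of at most $n$ faces of the cube, so $n+1$ linear minimizations suffice.

**Theorem 5.1** *Under (L), the set $X$ can be listed, after polynomial preprocessing, with any one of the following guarantees.*

*(1) For $0<\varepsilon\le1$: polynomial memory, delay $N^{O(1)}/\varepsilon$, and the $j$th output has rank between $(1-\varepsilon)j$ and $(1+\varepsilon)j$.*

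*(2) For an integer $\Delta\ge0$: polynomial memory, displacement at most $\Delta$, and delay $(1+j/(\Delta+1))N^{O(1)}$ before the $j$th output.*

*(3) For an integer $s\ge1$: memory $sN^{O(1)}$, exact order, and delay $(1+j/s)N^{O(1)}$ before the $j$th output.*

Part (3) is the classical method of sorting in several passes [18], and is included for comparison.

By (L), backtracking gives a procedure List$(t)$ that prints $\{x\in X:\kappa(x)<t\}$ with polynomial delay and memory. The difficulty is that the elements of a prescribed range of ranks may be spread very unevenly through its output. We overcome this by combining the cycle lemma [13] with the geometric amortization of Capelli and Strozecki [9].

**Lemma 5.2** *Suppose that List$(t)$ prints $T$ elements, of which $m\ge1$ are marked by a polynomial-time test. After preparation in time $TN^{O(1)}$, the marked elements can be printed with delay $(T/m)N^{O(1)}$. Both phases use polynomial memory.*

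**Proof** Let $\mu(p)$ count the marked elements among the first $p$. Find $p^*$ minimizing $\mu(p)-pm/T$, a function that vanishes at $0$ and $T$. Read the list cyclically from position $p^*+1$, and renumber it accordingly. With $q=\lceil T/m\rceil$, the first $p$ positions now contain at least $p/q$ marked elements, for every $p\le T$.

Let $h=\lceil\log_2T\rceil$. Split the positions into zones $Z_0=\{1\}$ and $Z_i=\{p\le T:2^{i-1}<p\le2^i\}$ for $i=1,\dots,h$. Place a pointer at the start of each zone. A pointer is a stored configuration of List$(t)$ with a counter, and it restarts the procedure on reaching its end. This preparation takes a constant number of passes. Then repeat the following.

> **Algorithm Round**
> **for** $i=h,h-1,\dots,0$
> &emsp;Read up to $q$ further elements of $Z_i$, stopping at a marked one.
> &emsp;**if** a marked element was read, print it and end the round.
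> **end for**

A round takes time $qN^{O(1)}$. It suffices to show that if a round prints nothing, then all zones are exhausted. This is clear for $Z_0$. Suppose that $Z_0,\dots,Z_{i-1}$ are exhausted. They contain at least $2^{i-1}/q$ marked elements, printed in distinct rounds. In each of those rounds, pointer $i$ had its turn earlier and either read $q$ elements or was left at the end of its zone. Since $|Z_i|\le2^{i-1}$, the zone $Z_i$ is exhausted too. □

**Proof of Theorem 5.1** For the three parts, respectively, set

$$b(r)=\lceil\varepsilon r/2\rceil,\qquad b(r)=\min\{r,1+\lfloor\Delta/2\rfloor\},\qquad b(r)=\min\{r,s\}.$$

Each function is nondecreasing and satisfies $1\le b(r)\le r$ and $b(2r)\le2b(r)$.

We print $X$ in stages. After stage $i$, exactly the $r_i$ elements of least key have been printed, and we hold a threshold $t_i$ with exactly $r_i$ keys below it. Stage 1 prints the least element, found by binary search. Stage $i+1$ prints the next $b(r_i)$ elements if at least $2b(r_i)$ remain, and otherwise all that remain. Its size $m$ satisfies

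$$b(r_i)/2\le m<2b(r_i). \tag{5.1}$$

The lower bound is clear for $i=1$. For $i\ge2$, stage $i$ left at least $b(r_{i-1})$ elements, and $r_i\le2r_{i-1}$.

To prepare stage $i+1$, determine $r_{i+1}$ by listing at most $r_i+2b(r_i)$ elements of $X$. Find $t_{i+1}$ by binary search, abandoning each call of List after $r_{i+1}$ outputs. In parts (1) and (2), apply the preparation of Lemma 5.2 to List$(t_{i+1})$, marking the keys that are at least $t_i$. In part (3), store and sort the marked elements instead. As $r_{i+1}\le3r_i$, all this takes time $r_iN^{O(1)}$.

Spread the preparation of each stage evenly over the outputs of the preceding one. By (5.1) and Lemma 5.2, the work per output during stage $i+1$ is $(r_i/b(r_i))N^{O(1)}$. This gives the three delay bounds. Only two stages are held in memory at a time.

Finally, if the $j$th output belongs to stage $i+1$, its rank differs from $j$ by at most $m-1\le2(b(j)-1)$. This is at most $\varepsilon j$ in part (1) and at most $\Delta$ in part (2). □

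### 5.2 A matching lower bound

The bases of a matroid given by an independence oracle satisfy (L), by the greedy algorithm. Here no complexity hypothesis is needed.

**Theorem 5.3** *Let $n$ be even and $K=\binom n{n/2}$. Give element $i$ of $\{1,\dots,n\}$ weight $i$. Suppose that for every matroid of rank $n/2$ on this set, a randomized algorithm succeeds with probability at least $1/2$ in listing the bases with memory $s$, displacement $\Delta$, and at most $d$ oracle calls between consecutive outputs. Then*

$$(d+1)(s+\Delta+2)\ \ge\ \frac K{17n^2}.$$

**Proof** For some $W$, the family $\mathcal F$ of $(n/2)$-sets of weight $W$ has size $F\ge K/n^2$. For every $Y\subseteq\mathcal F$, the $(n/2)$-sets outside $\mathcal F\setminus Y$ are the bases of a matroid. This construction is due to Doron-Arad, Kulik and Shachnai [12, Lemma 2.2].

Put $t=s+\Delta+2$ and suppose that $(d+1)t<F/17$. Choose $Y$ uniformly among the subsets of $\mathcal F$ of size $M=t+2\Delta\le3t$. The number $p$ of bases lighter than $W$ does not depend on $Y$, and $p\ge1$ because $F>1$. In a successful run, the outputs numbered $p+\Delta+1,\dots,p+\Delta+t$ are distinct members of $Y$.

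Fix a possible configuration after output $p+\Delta$, and fix the subsequent random bits. Run the algorithm from there for $t$ outputs, stopping it if it exceeds $dt$ calls, and query each output as well. This procedure examines at most $(d+1)t$ distinct members of $\mathcal F$. Since $Y$ is uniform, the answers are distributed as draws without replacement. The probability of finding $t$ members of $Y$ is therefore at most

$$\binom{(d+1)t}{t}\left(\frac MF\right)^t\le\left(\frac{\mathrm e(d+1)M}{F}\right)^t<\left(\frac{3\mathrm e}{17}\right)^t<2^{-t}.$$

There are fewer than $2^{s+1}$ configurations. The probability of success is thus less than $2^{s+1-t}\le1/2$, a contradiction. □

Here $n=O(\log K)$. Suppose that $s$ exceeds a suitable polynomial in $n$ and that $s+\Delta\le K$. Theorems 5.1 and 5.3 then show that the least possible delay for these matroids is $K/(s+\Delta)$, up to factors polylogarithmic in $K$.

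## 6 Discussion of the hypothesis

### 6.1 Random oracles

**Theorem 6.1** *Relative to a random oracle, FewP ⊄ E/poly with probability one.*

**Proof** View the oracle as assigning an independent uniform $\ell^2$-bit string $H(u,w)$ to each pair with $|u|=\ell$ and $|w|=\ell^2$. Let $L$ consist of those $u$ for which $H(u,w)=0$ for some $w$. The probability that some $u$ of length $\ell$ has at least $\ell$ witnesses is at most $2^\ell/\ell!$. This is summable, so almost surely $L\in\text{FewP}^H$.

Fix a machine running in time $2^{c\ell}$ and an advice string of length $\ell^c$. Run it on all $u$ of length $\ell$. It makes at most $q=2^{(c+1)\ell}$ queries in total. Put $t=2^{\ell-1}$. For large $\ell$, the probability that it finds $t$ witnesses at this length is at most $(q2^{-\ell^2})^t\le2^{-t}$.

Otherwise there are at least $t$ strings for which it has found no witness. Given the answers received, these strings belong to $L$ independently, with probabilities tending uniformly to $1-1/\mathrm e$. All of them are classified correctly with probability at most $(3/4)^t$.

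A union bound over the advice shows that the machine decides $L$ at length $\ell$ with probability tending to zero. There are countably many choices of the machine and of $c$. □

### 6.2 Black-box reductions

One would prefer to assume only that satisfiability has no small circuits. We show that this cannot be achieved by using a ranking algorithm as a subroutine. The argument follows the simulation barriers of Wichs [23] and uses the presampling technique of Unruh [22] and Coretti, Dodis, Guo and Steinberger [10].

For a facet ranking instance $I$ of length $N$, let $\delta^1,\dots,\delta^M$ be its reachable facets in the order (2.1). A function $\mathcal O$ is a *ranking oracle* if for every $I$ there are $2N$-bit strings $\sigma^0=0,\sigma^1,\dots,\sigma^M$ with $\mathcal O(I,\sigma^{j-1})=(\delta^j,\sigma^j)$. In this subsection, circuit size counts inputs and wires.

**Theorem 6.2** *Suppose that for every ranking oracle $\mathcal O$, the Boolean function $f$ has a circuit of size $S$ with $\mathcal O$-gates. Then $f$ has an ordinary circuit of size $S^{O(1)}$.*

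**Proof** Choose independent uniform $N$-bit *tags* $H(I,j)$ for $j\ge1$, and put $H(I,0)=0$. Define a ranking oracle by $\sigma^j=(j,H(I,j))$, with a fixed error answer to every other call. Only instances with $N\le S$ matter. There are at most $2^z$ circuits of size $S$, where $z=O(S\log S)$. Hence one circuit $C$ computes $f$ for all $H$ in an event $\mathcal E$ of probability at least $2^{-z}$.

Let $\eta=1/(20S)$. Among the assignments $\pi$ to sets $J$ of tags that satisfy

$$\Pr[\mathcal E\mid\pi]\ge2^{\eta|J|}\Pr[\mathcal E],$$

choose one with $|J|$ largest. The empty assignment qualifies, and $|J|\le z/\eta$. By maximality, any assignment $\pi'$ to at most $2S$ further tags satisfies

$$\Pr[\mathcal E\mid\pi,\pi']\le2^{1/10}\Pr[\mathcal E\mid\pi]. \tag{6.1}$$

On a fixed input, evaluating $C$ is a decision tree that reads at most $2S$ tags. The event $\mathcal E$ is impossible at a leaf with the wrong answer. Averaging (6.1) over the other leaves shows that, given $\pi$, the answer is correct with probability at least $2^{-1/10}>0.93$.

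We simulate $C$ by storing $\pi$ and drawing the other tags as needed. To answer a valid call $(I,\sigma^j)$ we also need $\delta^{j+1}$. If $j\le1000S$, we compute it in time $S^{O(1)}$ by Theorem 5.1(3). If $(I,j')\in J$ for some $j-S\le j'\le j$, we read it from a table of at most $(S+1)|J|$ facets. Otherwise we give up.

When we give up, $2^N>j>1000S$. Trace back the calls that supplied the tag. As there are at most $S$ calls, one of them presented a correct tag of $I$, with positive index, that was neither in $J$ nor previously returned. The probability of such a guess, over all calls, is at most $S/(1000S-S)=1/999$.

We obtain a randomized circuit of size $S^{O(1)}$ that is correct with probability greater than $0.9$ on each input. Taking the majority of $O(S)$ copies and fixing the random bits, as in [1], completes the proof. □

Thus a reduction that turned every ranking oracle into polynomial-size or subexponential-size circuits for satisfiability would show that such circuits exist outright.

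### 6.3 Conclusions

- Unless FewP ⊆ E/poly, deterministic ranking with polynomial delay needs superpolynomial memory, already for the octahedron.
- Under condition (L), an inverse-polynomial relative error in rank permits polynomial delay and memory together.
- For oracle matroids, memory and displacement buy the same reduction in delay, up to polylogarithmic factors.

Our argument for the octahedron uses the delay inside one block, which may be a tiny part of the list. It leaves open whether the first $k$ facets can be ranked in polynomial memory and *total* time $kN^{O(1)}$.

## References

[1] Adleman, L. "Two Theorems on Random Polynomial Time." *Proceedings of FOCS,* 1978.

[2] Allender, E. and Rubinstein, R. "P-Printable Sets." *SIAM Journal on Computing, 17,* 1988, 1193-1202.

[3] Avis, D. and Fukuda, K. "Reverse Search for Enumeration." *Discrete Applied Mathematics, 65,* 1996, 21-46.

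[4] Balas, E. "Ranking the Facets of the Octahedron." *Discrete Mathematics, 2,* 1972, 1-15.

[5] Balas, E., Ceria, S., Dawande, M., Margot, F. and Pataki, G. "OCTANE: A New Heuristic for Pure 0–1 Programs." *Operations Research, 49,* 2001, 207-225.

[6] Bitansky, N., Kalai, Y.T. and Paneth, O. "Multi-Collision Resistance: A Paradigm for Keyless Hash Functions." *Proceedings of STOC,* 2018.

[7] Bitansky, N. and Lin, H. "One-Message Zero Knowledge and Non-Malleable Commitments." *Proceedings of TCC,* 2018.

[8] Borodin, A. and Cook, S. "A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation." *SIAM Journal on Computing, 11,* 1982, 287-297.

[9] Capelli, F. and Strozecki, Y. "Geometric Amortization of Enumeration Algorithms." arXiv:2108.10208, 2021.

[10] Coretti, S., Dodis, Y., Guo, S. and Steinberger, J. "Random Oracles and Non-Uniformity." *Proceedings of EUROCRYPT,* 2018.

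[11] Creignou, N., Olive, F. and Schmidt, J. "Enumerating All Solutions of a Boolean CSP by Non-decreasing Weight." *Proceedings of SAT,* 2011.

[12] Doron-Arad, I., Kulik, A. and Shachnai, H. "Lower Bounds for Matroid Optimization Problems with a Linear Constraint." arXiv:2307.07773, version of April 2024.

[13] Dvoretzky, A. and Motzkin, T. "A Problem of Arrangements." *Duke Mathematical Journal, 14,* 1947, 305-313.

[14] Eppstein, D. "$k$-Best Enumeration." arXiv:1412.5075, 2014.

[15] Johnson, D.S., Yannakakis, M. and Papadimitriou, C.H. "On Generating All Maximal Independent Sets." *Information Processing Letters, 27,* 1988, 119-123.

[16] Karp, R.M. "Reducibility Among Combinatorial Problems." *Complexity of Computer Computations,* Plenum, 1972, 85-103.

[17] Lawler, E.L. "A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem." *Management Science, 18,* 1972, 401-405.

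[18] Munro, J.I. and Paterson, M.S. "Selection and Sorting with Limited Storage." *Theoretical Computer Science, 12,* 1980, 315-323.

[19] Murty, K.G. "An Algorithm for Ranking All the Assignments in Order of Increasing Cost." *Operations Research, 16,* 1968, 682-687.

[20] Schroeppel, R. and Shamir, A. "A $T=O(2^{n/2})$, $S=O(2^{n/4})$ Algorithm for Certain NP-Complete Problems." *SIAM Journal on Computing, 10,* 1981, 456-464.

[21] Strozecki, Y. "Enumeration Complexity: Incremental Time, Delay and Space." Habilitation thesis, arXiv:2309.17042.

[22] Unruh, D. "Random Oracles and Auxiliary Input." *Proceedings of CRYPTO,* 2007.

[23] Wichs, D. "Barriers in Cryptography with Weak, Correlated and Leaky Sources." *Proceedings of ITCS,* 2013.
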